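# A SHARP L ln ln L THRESHOLD FOR THE UPDATE LENGTH OF BIORTHONORMAL MOMS DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider shift-invariant density estimates built on a biorthonormal pair of functions, where the synthesis function has approximation order $L$ and minimal support. The best asymptotic error constant in this class belongs to the orthogonal projection onto the OMOMS. We determine how closely it can be approached when the analysis function is confined to an interval of length $W$, so that a new sample changes a block of about $W$ coefficients.

With both functions optimized and $L$ large, the logarithm of the factor by which the sample size must grow has the exact order $e^{-\pi^2W/(8L)}\ln L$ for $\lambda_0L\le W\le\frac34L\ln L$, where $\lambda_0$ is an absolute constant. The loss stays bounded as $L\to\infty$ if and only if $W\ge\frac{8}{\pi^2}L\ln\ln L-O(L)$. The functions that achieve this are explicit.

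## 1. INTRODUCTION

When samples arrive one at a time, it is convenient to store a density estimate by its coefficients in a shift-invariant basis. Blu and Unser [1] computed the asymptotic $\mathbf L^2$ error of such estimates for biorthonormal generators. Among the functions of maximal order and minimal support (MOMS [2, 3]), their formula singles out the orthogonal projection onto the optimal MOMS, or OMOMS. For large order $L$, it needs about $2L/(\pi e)$ times fewer samples than splines. However, the analysis function of an orthogonal projection generally has infinite support, whereas real-time updating requires a finite one.

Finitely supported duals are classical for splines [4, 5], and duality can also be relaxed [6]. Rate-optimal density estimates that are fast to evaluate are known as well [7]. To our knowledge, no earlier work determines how much of the OMOMS gain survives with a finitely supported dual.

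In this paper, we answer this question by a lower bound that is uniform over all MOMS and all their duals, and by a matching construction. An update length proportional to $L$ always loses a power of $L$. The full gain is recovered just beyond $\frac8{\pi^2}L\ln\ln L$, provided that the OMOMS are replaced by a new family of MOMS.

The lower bound uses the classical logarithmic integral [8]. The construction borrows infinite products of half-band filters from wavelet theory [5, 9], and the idea of fast decreasing polynomials from [10].

## 2. DESCRIPTION

Given independent samples $x_1,\dots,x_N$ of a density $p$, the estimate is

$$p_{\rm est}(x)=\frac1{Nh}\sum_{n\in\mathbb Z}c_n\varphi(x/h-n),\qquad c_n=\sum_{l=1}^N\tilde\varphi(x_l/h-n).$$

We call a pair of real $\mathbf L^2$ functions $(\varphi,\tilde\varphi)$ *admissible* for $(L,W)$ if:

- $\varphi$ has order $L$, i.e., $\hat\varphi(0)=1$ and $\hat\varphi$ vanishes to order at least $L$ at $2\pi n$, $n\ne0$;
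- $\varphi$ and $\tilde\varphi$ are supported in intervals of lengths $L$ and $W$, respectively;
- $\langle\tilde\varphi,\varphi(\cdot-n)\rangle=\delta_n$ for all $n\in\mathbb Z$.

Let $A(\omega)=\sum_n|\hat\varphi(\omega+2\pi n)|^2$, and define $\tilde A$ likewise. For a fixed pair and a smooth density, the expected shift-averaged squared error is asymptotically $C_\varphi^2h^{2L}\|p^{(L)}\|_{\mathbf L^2}^2+D^2/(Nh)$ [1, Thm. 2], where

$$C_\varphi^2=\sum_{n\ne0}\Big|\frac{\hat\varphi^{(L)}(2\pi n)}{L!}\Big|^2,\qquad D^2=\frac1{2\pi}\int_{-\pi}^{\pi}A\tilde A\,d\omega\ge1 .$$

The orthogonal projection has $D=1$. Among MOMS of order $L$, the OMOMS give the smallest $C_\varphi$, namely [3]

$$C_L=\frac{L!}{(2L)!\sqrt{2L+1}},\qquad\text{so that}\quad 2L\le \frac{C_{L-1}}{C_L}\le4L. \tag{1}$$

(In [1], the factor $1/L!$ is omitted and $(2L+1)!$ is printed for $(2L)!$.) After $h$ is optimized, the number of samples needed for a given small error is proportional to $C_\varphi^{1/L}D^2$. The loss relative to the orthogonal OMOMS estimate is therefore

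$$R(\varphi,\tilde\varphi)=(C_\varphi/C_L)^{1/L}D^2\ge1 .$$

We denote by $R(L,W)$ its infimum over admissible pairs, and we set

$$\theta=e^{-\pi^2W/(8L)}.$$

Let $s(\omega)=\sin(\omega/2)/(\omega/2)$. By [2, 3], the MOMS are, up to a translation, exactly the functions

$$\hat\varphi(\omega)=P(\omega)s(\omega)^L,\qquad P(\omega)=\prod_{j=1}^L(1-w_j\omega),\qquad w_L=0 .$$

Since $\varphi$ is real, the multiset $\{w_j\}$ is invariant under $w\mapsto-\bar w$. Put $F(\omega)=P(\omega)/\omega^L=\prod_j(\omega^{-1}-w_j)$. Then $|F|$ is even on $\mathbb R$, and

$$C_\varphi^2=\sum_{n\ne0}|F(2\pi n)|^2,\qquad \Gamma(\omega):=\frac{|\hat\varphi(\omega)|^2}{A(\omega)}=\frac{|F(\omega)|^2}{\sum_n|F(\omega+2\pi n)|^2}. \tag{2}$$

Next, let $H(\omega)=\hat\varphi(\omega)\hat{\tilde\varphi}(-\omega)$ and $B^2=\max A\tilde A$. Biorthonormality means that $\sum_nH(\omega+2\pi n)=1$. Using the Cauchy–Schwarz inequality for the second relation, we have

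$$|H|\le B\sqrt\Gamma,\qquad|1-H|\le B\sqrt{1-\Gamma},\qquad D^2=\frac1{2\pi}\int_{\mathbb R}\frac{|H|^2}{\Gamma}\,d\omega. \tag{3}$$

Also $1\le B^2\le(2L+2W+1)D^2$, because $A\tilde A$ is a nonnegative trigonometric polynomial of degree at most $L+W$.

We finally locate the zeros of the polynomial $P_\ell$ of the OMOMS of order $\ell$. By (2), its numbers $w_1,\dots,w_{\ell-1}$ are the zeros of an orthogonal polynomial for the measure with masses $(2\pi n)^{-2}$ at the points $1/(2\pi n)$. Such zeros are simple, symmetric, interior to

$$I=[-1/(2\pi),\,1/(2\pi)],$$

and separated by mass points [11, §§3.3, 3.41]. Hence $P_\ell(\omega)=\prod_{1\le j<\ell/2}(1-\omega^2/z_j^2)$ with $z_j\ge2\pi j$, which implies

$$s(\omega)\le P_\ell(\omega)\le1\quad(|\omega|\le2\pi),\qquad|P_\ell(\omega)|\le|\omega/2\pi|^{\ell-1}\quad(|\omega|\ge2\pi). \tag{4}$$

Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

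## 3. MAIN RESULTS

When all the $w_j$ lie in $I$, (3) forces $H$ to pass very abruptly from 1 to 0 at $\omega=\pi$. This requires a long analysis function. Moving some $w_j$ away from $I$ can soften the transition, but it increases $C_\varphi$. Our first result quantifies both effects, wherever the $w_j$ are placed.

**Theorem 1** *Let $L$ be large enough and $0<W\le\frac34L\ln L$. For an admissible pair, let $k$ be the number of $w_j$ at distance more than $L^{-1/2}$ from $I$. Then*

$$k+\ln D\ge cL\theta. \tag{5}$$

*Consequently, $\ln R(L,W)\ge c\,\theta\ln L$.*

*Proof:* Call the $k$ counted numbers *outer*, and the others *inner*. The inner ones include $w_L=0$ and are invariant under $w\mapsto-\bar w$, so they define a MOMS of order $L-k$. From (1), (2) and $L!/(L-k)!\ge(L/e)^k$, we get

$$C_\varphi\ge L^{-k/2}C_{L-k}\ge(2\sqrt L/e)^kC_L .$$

Thus $\ln R(\varphi,\tilde\varphi)\ge\frac{\ln L}{3L}(k+\ln D)$, and the second claim follows from (5).

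Since $\ln B\le\ln D+C\ln L$ and $L\theta\ge L^{0.07}$, it suffices to prove $y\ge c\theta$ for

$$y=\frac{1+k+\ln B}{c_0L},$$

where $c_0\le1$ is a small absolute constant fixed in Step 2. Note that $y\ge1/(c_0L)$ and $k\le Ly$. Because $\theta\le1$, we may assume that $y$ is below a small absolute constant.

*Step 1: decay on both sides of $\pi$.* Let $0\le t\le\frac12$ and $u=1/(\pi-t)$. For $n\ne0$, put $v=1/|\pi-t+2\pi n|$. We estimate

$$\frac{|F(\pi-t+2\pi n)|}{|F(\pi-t)|}=\prod_j\frac{|v-w_j|}{|u-w_j|}.$$

By symmetry, the inner part of this product equals $\prod_{\rm inner}|(v^2-w_j^2)/(u^2-w_j^2)|^{1/2}$.

Suppose first that $n=-1$. For $\xi$ between $1/(\pi+t)$ and $u$, and for inner $w_j$,

$$\frac{d\ln|\xi^2-w_j^2|}{d\ln\xi}=2\operatorname{Re}\frac{\xi^2}{\xi^2-w_j^2}\ge2(1-CL^{-1/2}).$$

Since $\ln\frac{\pi+t}{\pi-t}\ge2t/\pi$, the inner part is at most $e^{-at}$, where

$$a=\tfrac2\pi(L-k)(1-CL^{-1/2})\in[L/2,\,L].$$

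If $n\ne0,-1$, then $v<1/(2\pi)$, so that $|(v^2-w_j^2)/(u^2-w_j^2)|\le\frac13+CL^{-1/2}\le0.36$. The factor $w_L=0$ contributes $v/u\le1/|n|$. The inner part is thus at most $0.6^{L-k-1}/|n|$.

Each outer factor is at most

$$1+\frac{|u-v|}{|u-w_j|}\le\Big(1+\frac{|u-v|}y\Big)\Big(1+\frac y{|u-w_j|}\Big).$$

Here $|u-v|\le t$ if $n=-1$, and $|u-v|\le1$ otherwise. Moreover, $|u-w_j|\ge|t-t_j|/\pi^2$, where $t_j\in[0,\frac12]$ minimizes $|1/(\pi-t_j)-w_j|$. Set

$$\Lambda(t)=\sum_{\rm outer}\ln\Big(1+\frac{10y}{|t-t_j|}\Big).$$

For small $y$ we have $(1+1/y)^k\le1.2^{L-k}$, and $0.72^{L-k}\le e^{-(L-k)/\pi}\le e^{-at}$. We now sum the squared ratios over $n\neq0$, which bounds $1-\Gamma(\pi-t)$. Since $\Gamma(\pi+t)=\Gamma(-\pi-t)\le1-\Gamma(\pi-t)$, (3) gives

$$\max\{|1-H(\pi-t)|,\,|H(\pi+t)|\}\le CB\,e^{-at+\Lambda(t)}(1+t/y)^k. \tag{6}$$

*Step 2: a function that decays in both directions.* The integral of $\Lambda$ over any interval of length $y$ is at most $Cky$. Choose $b\in[y,2y]$ with $\Lambda(b)\le Ck$. At $t=b$, the right side of (6) is at most $\exp(-Ly/2+Cc_0Ly)$. We fix $c_0$ so small that this is at most $\frac14$. Then

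$$G(z)=H(\pi+z-b)-H(\pi+z+b)$$

satisfies $|G(0)|\ge\frac12$, and $|G|\le2B$ on $\mathbb R$. For $2y\le|t|\le\frac14$, (6) yields

$$\ln|G(t)|\le-a|t|+2ay+\ln(CB)+k\ln(1+2|t|/y)+\Lambda(|t|-b)+\Lambda(|t|+b). \tag{7}$$

*Step 3: the logarithmic integral.* After multiplication by a suitable $e^{i\tau z}$ with $\tau$ real, $G$ is entire of exponential type at most $(L+W)/2$. Hence $\ln|G(z)|$ is at most $\frac{L+W}2|\operatorname{Im}z|$ plus the Poisson integral of $\ln|G|$ at $z$ [8, Ch. III]. Averaging over $|z|=y$ and using subharmonicity, we obtain

$$-\ln2\le\frac{(L+W)y}\pi+\int_{\mathbb R}\kappa(t)\ln|G(t)|\,dt,\qquad\kappa(t)=\frac1{\pi^2t}\ln\Big|\frac{t+y}{t-y}\Big| .$$

Here $\kappa$ is a probability density, and $2y/(\pi^2t^2)\le\kappa(t)\le y/t^2$ for $|t|\ge2y$.

We use (7) where it applies and $|G|\le2B$ elsewhere. The term $-a|t|$ contributes at most $-\frac{4ay}{\pi^2}\ln\frac1{8y}$. Cutting the line into intervals of length $y$ shows that the last three terms of (7) contribute at most $Ck$. All the remaining terms are $O(Ly)$. Therefore

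$$W\ge\frac{4a}\pi\ln\frac1y-CL\ge\frac8{\pi^2}L\ln\frac1y-C'L,$$

where we used $(k+\sqrt L)\ln(1/y)\le CL$. This gives $y\ge c\theta$. □

To attain this bound, we need half-band filters with some zeros on the passband side. For $y>0$, let $x_*=(1+3i)y$. Let $\mathcal C$ be the union of the four circles of radius $y/2$ centered at $\pm x_*$ and $\pm\bar x_*$.

**Lemma 1** *Let $\Omega$ be a real, even, nonconstant polynomial with $\Omega(0)=1$ and $\Omega(it)\ge1$ for real $t$. In each of the following cases, there is a real polynomial $m$ with $\deg m<\deg\Omega$, with $m(x)+m(-x)=1$, and with the stated properties.*

*(a) If $\Omega$ has only real zeros and $\Omega\ge0$ on $\mathbb R$, then $0\le m(x)\le\Omega(x)/2$ for $x\le0$.*

*(b) If the only nonreal zeros of $\Omega$ are $\pm x_*,\pm\bar x_*$, each of order $k$, and $|\Omega|\ge1$ on $\mathcal C$, then $|m(x)|\le2|\Omega(x)|$ for $x\le0$, and $m$ vanishes to order at least $k$ at $x_*$ and $\bar x_*$.*

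*Proof:* Let $m/\Omega$ be the sum of the principal parts of $1/\Omega$ at its positive poles and, in case (b), at $-x_*$ and $-\bar x_*$. This set of poles is closed under conjugation, and its negative is its complement. Thus $m$ is real, satisfies $m(x)+m(-x)=1$, and vanishes at the other zeros of $\Omega$ with their multiplicities.

For $x<0$, Cauchy's formula shows that the principal parts from the right half-plane add up to

$$\frac1{2\pi}\int_{\mathbb R}\frac{|x|\,dt}{\Omega(it)(t^2+x^2)}\in[0,\tfrac12].$$

This proves (a). In case (b), we add two principal parts and remove two. Each is at most $\frac15$ in modulus on $\mathbb R$, by Cauchy's formula on the corresponding circle. □

**Theorem 2** *There is an absolute constant $\lambda_0$ such that, for large $L$ and $\lambda_0L\le W\le\frac34L\ln L$, some admissible pair of even functions satisfies*

$$C_\varphi\le L^{CL\theta}C_L,\qquad D^2\le1+C\theta .$$

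*Its analysis function is continuous and has order $L$. In particular, $\ln R(L,W)\le C\theta\ln L$.*

*Proof:* Let $\nu$ be an odd integer with $\nu_0\le\nu\le L^{0.93}$, where $\nu_0$ is a large absolute constant, and put $y=1/\nu$. We construct a pair for each such $\nu$, and choose $\nu$ at the end.

*Step 1: the synthesis function.* Let $\gamma=2\arcsin x_*=2(1+3i)y+O(y^3)$ and $\zeta=\pi-\gamma$, so that $\cos(\zeta/2)=x_*$. Define

$$Q(\omega)=\Big(1-\frac{\omega^2}{\zeta^2}\Big)\Big(1-\frac{\omega^2}{\bar\zeta^2}\Big),\qquad k=\Big\lfloor\frac{L\,Q(\pi)}{\pi Q'(\pi)}\Big\rfloor .$$

With $\gamma'=2\pi-\gamma$, we have $Q(\pi+t)=|\zeta|^{-4}|t+\gamma|^2|t+\gamma'|^2$ for real $t$. Hence $Q'(\pi)/Q(\pi)\asymp1/y$ and $k\asymp Ly$. Put $\ell=L-4k$ and

$$\hat\varphi=P_\ell\,Q^k s^L. \tag{8}$$

This is an even MOMS of order $L$. For $|\omega|\ge2\pi$, we have $Q(\omega)/\omega^4=|\omega^{-2}-\zeta^{-2}|^2\le1$. By (1) and (2),

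$$C_\varphi\le C_\ell\le(4L)^{4k}C_L. \tag{9}$$

We next bound $1/\Gamma$. Since $Q\ge cy^2$ on $\mathbb R$, (4) gives

$$\begin{aligned}|F(\omega)|&\ge0.4\,(cy^2)^k|\omega|^{-L}&&(|\omega|\le4\pi/3),\\ |F(\omega)|&\le C^k|\omega|^{-L}&&(|\omega|\le2\pi),\\ |F(\omega)|&\le(2\pi)^{1-\ell}/|\omega|&&(|\omega|\ge2\pi).\end{aligned}$$

In particular, $|\hat\varphi(\omega)|\le C^L/(1+|\omega|)$, so that $A\le C^L$. For large $\nu_0$, a factor $(C/y^2)^k$ is at most $(9/8)^L$. It follows from (2) that

$$\begin{aligned}1/\Gamma(\omega)&\le1+C(3/4)^L&&(0\le\omega\le2\pi/3),\\ 1/\Gamma(\pi+t)&\le1+Ce^{2g(t)}+C(3/4)^L&&(|t|\le\pi/3),\end{aligned} \tag{10}$$

where $g$ is the odd function

$$g(t)=L\ln\frac{\pi+t}{\pi-t}-k\ln\frac{Q(\pi+t)}{Q(\pi-t)}.$$

Our choice of $k$ makes $g$ flat at the origin: $0\le g'(0)\le C/y$. For $0\le t\le\pi/3$, write

$$g'(t)=\frac{2\pi L}{\pi^2-t^2}-4kr_{\gamma'}(t)-4kr_\gamma(t),\qquad r_\gamma(t)=\operatorname{Re}\frac\gamma{\gamma^2-t^2}=\frac{(|\gamma|^2-t^2)\operatorname{Re}\gamma}{|\gamma^2-t^2|^2}.$$

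Because $k/L$ is small, the first two terms together exceed their value at $0$ by an amount in $[0,CLt^2]$. Because $\operatorname{Re}\gamma^2<0$, we have $|\gamma^2-t^2|\ge|\gamma|^2$, and so

$$0\le r_\gamma(0)-r_\gamma(t)\le t^2/|\gamma|^3 .$$

Finally, $r_\gamma(0)\asymp1/y$, while $r_\gamma(t)\le0$ for $t\ge7y$. Integrating, we find

$$cL(t-7y)_+\le g(t)\le Ct/y+CLt^3/y^2. \tag{11}$$

Since $Q(\pi+t)\ge Q(\pi-t)$, we also have

$$g(t)\le\tfrac2\pi Lt+CLt^2. \tag{12}$$

*Step 2: auxiliary polynomials.* All the polynomials defined in this step are real, even, and equal to 1 at the origin. If such a polynomial has only real zeros, its modulus is at least 1 wherever $\operatorname{Re}z^2\le0$.

(i) Let $X(x)=\sin(\nu\arcsin x)/(\nu x)=1-(\nu^2-1)x^2/6+\cdots$. It has degree $\nu-1$ and real zeros, all of modulus at least $2y$. Its product expansion gives

$$|X(z)|\ge1+|\operatorname{Re}z^2|/(7y^2)\qquad(\operatorname{Re}z^2\le0).$$

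The same expansion for $|x|\le2y$, and the bound $|X(x)|\le y/|x|$ otherwise, give

$$X(x)^2\le V(x):=(1+x^2/4y^2)^{-1}\qquad(|x|\le1).$$

Put $Z(x)=(1-x^2/x_*^2)(1-x^2/\bar x_*^2)$. Then $0\le Z\le V^{-2}$ on $\mathbb R$, and $Z(it)\ge\max(0.36,\,1-0.16\,t^2/y^2)$. On $\mathcal C$, we have $|Z|\ge c$ and $\operatorname{Re}z^2\le-4y^2$. Hence, for a large even absolute constant $K_0$, the polynomial $Y=ZX^{K_0}$ satisfies

$$0\le Y\le1\text{ on }[-1,1],\qquad Y(it)\ge1,\qquad|Y|\ge1\text{ on }\mathcal C .$$

(ii) Let $E=8Ly/\pi^2$. For $1\le j\le\nu$, define $\alpha_j$ by $\sinh\alpha_j=jy$, and let $n_j$ be the least even integer with $n_j\alpha_j\ge E+1$. With $T_n$ denoting the Chebyshev polynomial, put

$$f_j(x)=\frac{T_{n_j}(\sqrt{1-x^2}\cosh\alpha_j)}{\cosh n_j\alpha_j},\qquad f=\prod_{j=1}^\nu f_j .$$

Each $f_j$ has degree $n_j$ and real zeros. Since $1/\alpha_j\le1+1/(jy)$ and $\nu\ln\nu\le CL$,

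$$\deg f\le\frac8{\pi^2}L\ln\nu+CL. \tag{13}$$

If $|x|\le\tanh\alpha_j$, write $\sqrt{1-x^2}\cosh\alpha_j=\cosh\beta$ with $0\le\beta\le\alpha_j$. By concavity of $\tanh$,

$$\frac\beta{\alpha_j}\le\frac{\tanh\beta}{\tanh\alpha_j}\le\sqrt{1-x^2/(jy)^2}.$$

Convexity of $\ln\cosh$ then gives $|f_j(x)|\le e^{-E\rho(x/jy)}$, where $\rho(v)=1-\sqrt{(1-v^2)_+}$. This bound also holds for $\tanh\alpha_j\le|x|\le1$, where $|f_j|\le e^{-E}$.

Now $\int_0^\infty\rho(1/u)\,du=\pi/2$ and $\rho(v)\le\min(1,v^2)$. Comparing the sum with an integral, we get $\sum_j\rho(x/jy)\ge\pi|x|/(2y)-1-x^2/y$. Thus

$$|f(x)|\le\min\{1,\ \exp(-\tfrac4\pi L|x|+E+Lx^2)\}\qquad(|x|\le1). \tag{14}$$

(iii) For each positive zero $z_j$ of $P_\ell$, choose $q_j\ge1$ with $z_j/2^{q_j}\in(2\pi/3,4\pi/3]$. Let $\xi_j=\cos(z_j/2^{q_j})\in[-1,-\frac12]$ and

$$U_j(x)=(1-x^2/\xi_j^2)^2(1-x^2)^2 .$$

On $[-1,1]$, we have $0\le U_j(x)\le\min(1,\,8|x-\xi_j|)$.

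*Step 3: the analysis function.* Let $K_1$ and $K_2$ be large absolute integers, fixed in Step 4, and let $M=K_2L$. Apply Lemma 1(b) and Lemma 1(a), respectively, to

$$\Omega_1=fY^kX^{2K_1k}\,\Omega_2,\qquad\Omega_2=(1-x^2)^M\prod_jU_j .$$

We obtain polynomials $m_1,m_2$ with $m_1(1)=m_2(1)=1$. On $[-1,1]$, they satisfy $|m_1|\le3$ and $0\le m_2\le1$. Define

$$H(\omega)=m_1\Big(\cos\frac\omega2\Big)\prod_{q\ge2}m_2\Big(\cos\frac\omega{2^q}\Big). \tag{15}$$

The product converges locally uniformly. Bernstein's growth bound for trigonometric polynomials gives $|H(z)|\le3e^{\sigma|\operatorname{Im}z|}$, where, by (13),

$$2\sigma=\deg\Omega_1+\deg\Omega_2\le\frac8{\pi^2}L\ln\nu+C_1L \tag{16}$$

with $C_1$ an absolute constant.

We now estimate $H$ for $\omega>4\pi/3$. Let $\mu(x)=1-x^2$ and $\mu_j(x)=U_j(x)$ for $-1\le x\le0$, and let both equal 1 for $0<x\le1$. Then $m_2$ and $|m_1|/3$ are both at most $\mu^M\prod_j\mu_j$. The bound $\mu_j(x)\le8|x-\xi_j|$ holds on all of $[-1,1]$, so

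$$\prod_j\mu_j\Big(\cos\frac\omega{2^{q_j}}\Big)\le\prod_j34\,\Big|1-\frac\omega{z_j}\Big|\le6^L|P_\ell(\omega)| .$$

Choose $J\ge1$ with $\omega/2^J\in(2\pi/3,4\pi/3]$. The elementary inequality $\mu(\cos v)\le1.6|\cos(v/2)|$ and Viète's product give

$$\prod_{q=1}^J\mu\Big(\cos\frac\omega{2^q}\Big)\le0.8^J\frac{|\sin(\omega/2)|}{|\sin(\omega/2^{J+1})|}\le0.93^J|\sin(\omega/2)|\le|s(\omega)|^{1/23}, \tag{17}$$

since $0.93^{23}<1/5$ and $\omega/2\le5^J$. Therefore

$$|H(\omega)|\le3\cdot6^L|P_\ell(\omega)|\,|s(\omega)|^{M/23}\qquad(|\omega|>4\pi/3). \tag{18}$$

We take $K_2\ge46$. By (18), $H/\hat\varphi$ has no real poles. The nonreal zeros $\pm\zeta,\pm\bar\zeta$ of $\hat\varphi$ are cancelled by the first factor of (15). Thus $H/\hat\varphi$ is entire, and

$$|H(\omega)/\hat\varphi(\omega)|\le C^L|s(\omega)|^{M/23-L}\qquad(|\omega|>4\pi/3), \tag{19}$$

with $C$ independent of $K_1$ and $K_2$.

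The function $1/\hat\varphi$ is $O(|z|^L)$ on $|\operatorname{Im}z|\ge1$ and on the lines $\operatorname{Re}z=(2n+1)\pi$ with $|n|$ large. By the maximum principle, $H/\hat\varphi$ has exponential type at most $\sigma$. By the Paley–Wiener theorem, it is the Fourier transform of a real even function $\tilde\varphi$ supported in $[-\sigma,\sigma]$. By (19) and $H(0)=1$, this function is continuous and has order $L$.

To check biorthonormality, let $H_r$ be the product of the factors $q\le r$ in (15), set to zero outside $[-2^r\pi,2^r\pi)$. The identities $m_1(x)+m_1(-x)=m_2(x)+m_2(-x)=1$ give $\sum_nH_r(\omega+2\pi n)=1$, by induction on $r$. By (17), $|H_r(\omega)|\le3|s(\omega)|^2$ for $|\omega|>4\pi/3$, and $|H_r|\le3$ elsewhere. Dominated convergence yields $\sum_nH(\omega+2\pi n)=1$.

*Step 4: the variance constant.* We estimate $D^2=\frac1\pi\int_0^\infty H^2/\Gamma\,d\omega$. On $\omega>4\pi/3$, the integrand equals $A|H/\hat\varphi|^2$, and $|s|\le\frac12$. By (19) and $A\le C^L$, this region contributes at most $2^{-L}$ when $K_2$ is large.

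Elsewhere, write $\omega=\pi\pm t$ with $t\ge0$, and put $x=\sin(t/2)\in[t/\pi,t/2]$. Then $|H(\omega)|\le|m_1(\mp x)|$, and

$$|\Omega_1(x)|\le V(x)^{K_1k}(1-x^2)^M|f(x)| .$$

We claim that, for $K_1$ and $K_2$ large,

$$|\Omega_1(x)|\,e^{g(t)}\le CV(x)\qquad(0\le t\le\pi/3). \tag{20}$$

If $t\le y$, then (11) gives $g(t)\le C+Ckx^2/y^2$. Since $V(x)\le e^{-x^2/(8y^2)}$ in this range, (20) holds for large $K_1$.

If $t\ge y$, then (12) gives $g(t)\le\frac4\pi Lx+CLx^2$. By (14), $e^{g(t)}(1-x^2)^M|f(x)|\le e^E$ for large $K_2$. Moreover, $V(x)\le(1+1/4\pi^2)^{-1}$ and $E\le Ck$, so $V(x)^{K_1k-1}\le e^{-E}$ for large $K_1$. This proves (20).

On $\omega=\pi+t\le4\pi/3$, relations (10), (11) and (20) give $H^2/\Gamma\le CV(x)^2$, whose integral is $O(y)$.

On $\omega=\pi-t\ge0$, we have $|H|\le1+2V(x)$. By (11), $\int_0^{\pi/3}e^{-2g}\,dt\le7y+C/L\le Cy$. Hence, by (10), this region contributes at most $1+Cy$ to $D^2$. Altogether, $D^2\le1+Cy$.

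Finally, let $\nu$ be the largest odd integer not exceeding $e^{-\pi^2C_1/8}/\theta$. The assumptions on $W$ ensure that $\nu_0\le\nu\le L^{0.93}$ when $\lambda_0$ is large. Then $2\sigma\le W$ by (16), and $y\le C\theta$. Together with (9), this proves the theorem. □

The two theorems show that $\ln R(L,W)\asymp\theta\ln L$ in their common range. This locates the threshold.

**Corollary 1** *Let $L\to\infty$, and write $W=\frac8{\pi^2}L(\ln\ln L+\tau_L)$. Then $R(L,W)$ stays bounded if and only if $\tau_L$ is bounded below, and $R(L,W)\to1$ if and only if $\tau_L\to+\infty$.*

*Proof:* We have $\theta\ln L=e^{-\tau_L}$, so Theorems 1 and 2 settle the range $W\le\frac34L\ln L$. For larger $W$, $\tau_L\to+\infty$, and $R(L,W)\le R(L,\frac34L\ln L)\to1$ by Theorem 2. □

In particular, for $W=\lambda L$ with $\lambda\ge\lambda_0$ fixed and $L$ large,

$$L^{\,c\exp(-\pi^2\lambda/8)}\le R(L,\lambda L)\le L^{\,C\exp(-\pi^2\lambda/8)} .$$

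For large $\lambda$, the real-time estimate of Theorem 2 therefore needs far fewer samples than the orthogonal spline projection, for which $R\sim2L/(\pi e)$. It also preserves the sample moments up to degree $L-1$, because $\tilde\varphi$ has order $L$ [1].

Changing the generator is essential. The OMOMS have $k=0$ in Theorem 1. With $\tau_L=\tau$ fixed, (5) shows that every one of their admissible duals has $D\ge\exp(ce^{-\tau}L/\ln L)$. At the same update length, the generator (8) achieves $D\to1$ and a bounded loss $R$.

## 4. CONCLUSION

For biorthonormal density estimates with a MOMS synthesis function, we have determined the trade-off between update length and asymptotic sample size, up to constant factors in $\ln R$, for large $L$ and $\lambda_0L\le W\le\frac34L\ln L$. The OMOMS constant can be approached with finite updates, and the threshold is $\frac8{\pi^2}L\ln\ln L+O(L)$.

The comparison is asymptotic in $N$ for each fixed pair, and our constants give no recommendation for low orders. Pairs that are not biorthonormal can have $D<1$ and are not covered by the lower bound.

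## 5. REFERENCES

[1] T. Blu and M. Unser, "Quantitative L² approximation error of a probability density estimate given by it samples," in *Proc. IEEE ICASSP*, 2004.

[2] A. Ron, "Factorization theorems for univariate splines on regular grids," *Israel J. Math.*, vol. 70, pp. 48–68, 1990.

[3] T. Blu, P. Thévenaz, and M. Unser, "MOMS: Maximal-order interpolation of minimal support," *IEEE Trans. Image Process.*, vol. 10, no. 7, pp. 1069–1080, 2001.

[4] C. de Boor, "On local linear functionals which vanish at all B-splines but one," in *Theory of Approximation with Applications*, Academic Press, 1976, pp. 120–145.

[5] A. Cohen, I. Daubechies, and J.-C. Feauveau, "Biorthogonal bases of compactly supported wavelets," *Comm. Pure Appl. Math.*, vol. 45, pp. 485–560, 1992.

[6] M. Unser, "Quasi-orthogonality and quasi-projections," *Appl. Comput. Harmon. Anal.*, vol. 3, pp. 201–214, 1996.

[7] P. Turner, J. Liu, and P. Rigollet, "Efficient interpolation of density estimators," arXiv:2011.04922, 2020.

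[8] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[9] I. Daubechies, "Orthonormal bases of compactly supported wavelets," *Comm. Pure Appl. Math.*, vol. 41, pp. 909–996, 1988.

[10] K. G. Ivanov and V. Totik, "Fast decreasing polynomials," *Constr. Approx.*, vol. 6, pp. 1–20, 1990.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
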